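# Flat Modes Between the Cosine and Haar Transforms: An Arithmetic–Harmonic Mean Recursion

Claude

*Autonomous unpublished manuscript*

## Abstract

The discrete cosine transform is the eigenbasis of the Neumann second difference $C$, and the Haar transform is an eigenbasis of a hierarchical matrix $D$. Thornton proposed the eigenbasis of $(1-\alpha)C+\alpha D$ as a transform between the two. We ask whether its vectors on $M=2^L$ points are spread out like cosines or localized like wavelets. Fix any strictly monotone sequence of Haar eigenvalues, independent of $M$. We prove that for every $\alpha\in(0,1)$ outside a countable set, all but an arbitrarily small fraction of the basis vectors have entries $O(M^{-1/2})$, the smallest possible order. For the same $\alpha$, the limiting eigenvalue distribution is absolutely continuous with nowhere dense support, and the operator on $\mathbb Z$ has purely absolutely continuous spectrum for almost every dyadic grid. The exceptional parameters are exactly those at which compactly supported modes appear. The proofs rest on an exact recursion that replaces two boundary Green functions by their arithmetic and harmonic means. As an application, we determine the spectral type of the hierarchical Schrödinger operator of Kunz, Livi and Sütő in its limit-periodic regime $0<R<1$. At every coupling $t>0$ the spectrum is purely absolutely continuous apart from at most one eigenvalue, which is present exactly when $t>(1-2R)(1+R)/R$.

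## 1 Introduction

A covariance $\mathbf R=\exp(-sA)$ has the eigenbasis of its generator $A$ as its Karhunen–Loève transform. Thornton [1] recovers such generators from a double-commutator pencil and obtains new transforms by mixing known ones. His example of a transform outside the sinusoidal family mixes the cosine generator with a hierarchical Haar generator. On $64$ points he finds that its modes are neither cosines nor Haar wavelets.

This paper asks what those modes are when the block length is large. The two endpoints behave in opposite ways. Every cosine vector has entries at most $\sqrt{2/M}$, whereas half of the Haar vectors are supported on two points. One might therefore expect a localization transition in $\alpha$, or an intermediate regime with singular continuous spectrum. Norm perturbation theory does not decide the matter: most eigenvalue spacings shrink with $M$, and the hierarchical term need not even stay bounded.

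Under a mild hypothesis on the Haar eigenvalues, we show that neither happens. Outside a countable set of parameters, any positive share of the cosine generator makes almost all modes flat.

The main tool is an exact recursion (Section 3). Doubling the block length replaces its even and odd boundary Green functions by their arithmetic and harmonic means, up to one explicit additive term. The means preserve the product of the two functions, and a mode is flat when that product stays negative and nearly constant across scales. The difficulty is to show that the product does not tend to zero on a set carrying a positive fraction of the eigenvalues. Poles of the recursion, once created, persist at every later scale, and we use them to exclude this (Section 4).

### 1.1 Scope and contributions

We count scales from the leaves of the dyadic tree, with weights independent of $M$. We omit the small position gradient that [1] adds to split the degeneracy of the Haar generator. Items 2–4 assume hypothesis (H) of Section 2, which holds for every strictly monotone sequence of Haar eigenvalues and in particular for geometric weights $\rho^j$, $0<\rho<1$.

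1. *An exact recursion.* The boundary Green functions of the interpolant obey a closed two-dimensional recursion, for arbitrary weights (Theorem 3.1).

2. *The eigenvalue distribution.* For every $\alpha\in(0,1)$ the limiting distribution has no singular continuous part, and its continuous part has nowhere dense support (Theorems 4.1 and 4.2). It has atoms for at most countably many $\alpha$ (Proposition 2.2).

3. *Flatness.* For all other $\alpha$ and every $\eta>0$, all but $\eta M$ basis vectors satisfy $\|\psi\|_\infty\le KM^{-1/2}$, with $K$ independent of $M$ (Theorem 5.2).

4. *Spectral type on the line.* For these $\alpha$ and almost every dyadic grid on $\mathbb Z$, the spectrum is purely absolutely continuous (Theorem 5.3).

5. *Hierarchical potentials.* If a potential depends only on the 2-adic valuation of the site, and has bounded variation as a function of that valuation, then the Dirichlet half-line operator is purely absolutely continuous. In the monotone case the limit-periodic operator on the line has at most one eigenvalue and no other singular spectrum (Theorem 6.1). For geometric increments we find the exact threshold for that eigenvalue (Theorem 6.2).

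### 1.2 Related work

*Interpolated transforms.* Jain's sinusoidal family [2] varies the boundary entries of a second-difference generator. The link between ultrametric operators and Haar wavelets is classical; see Kozyrev [3]. The mixed generator is taken from [1], where it is studied numerically at one block length.

*Hierarchical operators.* The matrix $D$ is of the type introduced by Dyson [4]. Adding a potential to a hierarchical Laplacian can produce localization [5] or singular continuous spectrum [6]. Von Soosten and Warzel [7] prove delocalization for an ultrametric ensemble with independent random entries. Our matrices are deterministic, and the term added to $D$ couples neighbouring sites across the branches of the tree.

*Limit-periodic operators.* The Pastur–Tkachenko theorem, surveyed in [8], and its recent extension [9] give absolutely continuous spectrum when periodic approximants converge at least exponentially fast in the period. In Theorem 6.1 the convergence may be arbitrarily slow and the coupling arbitrarily large.

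*The hierarchical potential.* This is the closest earlier work. Livi, Maritan and Ruffo [10] reduced the model to a two-dimensional map and predicted a change of band-edge scaling at $R=1/2$. Kunz, Livi and Sütő [11] proved that the spectrum is a Cantor set and that it is singular continuous for $R\ge1$. For $R<1$ they proved continuity of the spectrum in $[-2,2]$ and left open the presence of eigenvalues near its border. We know of no later determination of the spectral type in that regime. They also propose a formula for the Green function. We claim no priority for the recursions and identities in Section 6, only for the spectral conclusions.

*Classical tools.* Splitting a matrix by a rank-one term is the basic step of Cuppen's algorithm [12]. The arithmetic–harmonic iteration is Newton's method for the square root, and its conjugacy to angle doubling is well known. We also use standard theorems on Cauchy transforms [13, 14], stated where they are needed.

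## 2 The Cosine–Haar Generator

Let $M=2^L$, with sites $0,\dots,M-1$. Put $b_x=\delta_{x-1}-\delta_x$. Let $P_j$ be the projection that averages over each dyadic block of *level* $j$, that is, of length $2^j$. For a real sequence $(\theta_j)_{j\ge0}$ of *Haar eigenvalues*, define
$$
C_L=\sum_{x=1}^{M-1}b_xb_x^\top,\qquad D_L=\sum_{j<L}\theta_j(P_j-P_{j+1})+\theta_LP_L .
$$
Through Section 5 we make the following assumption.

**(H)** The sequence $(\theta_j)$ is not eventually constant, and its set of values has countable closure in $\mathbb R$.

The hierarchical generator of [1] is $\sum_{j=1}^Lw_jS_j$, with $S_j=2^jP_j-2^{j-1}P_{j-1}$ in our indexing. It equals $D_L$ up to a multiple of $P_L$, which moves only the eigenvalue of the constant vector, and
$$
\theta_{j+1}-\theta_j=2^{j+1}(w_{j+1}-w_{j+2}).
$$
Thus (H) holds for all strictly decreasing weights $w_j$.

Fix $0<\alpha<1$. Dividing the interpolant by $1-\alpha$, we study
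$$
A_L=C_L+\frac{\alpha}{1-\alpha}D_L,\qquad \lambda_j=\frac{\alpha\theta_j}{1-\alpha},\qquad \Lambda=\overline{\{\lambda_j:j\ge0\}} .
$$
The matrix $A_L$ commutes with reflection and satisfies $A_L\mathbf 1=\lambda_L\mathbf 1$. Directly from the definitions,
$$
A_{L+1}=A_L'+(\lambda_{L+1}-\lambda_L)P_{L+1},\qquad A_L'=A_L\oplus A_L+b_Mb_M^\top . \tag{1}
$$
Write $n_L(J)$ for the number of eigenvalues of $A_L$ in $J$, with multiplicity.

**Lemma 2.1 (Eigenvalue counting).** *There is a probability measure $N$ such that, for every $L$ and every interval or single point $J$,*
$$
|n_L(J)-2^LN(J)|\le2. \tag{2}
$$

*Proof.* By interlacing, a symmetric rank-one perturbation changes the count in an interval by at most one. So (1) gives $|n_{L+1}(J)-2n_L(J)|\le2$. The normalized distribution functions therefore converge uniformly, and summing the errors gives (2). ∎

We call $N$ the *density of states*, and write $N=N_{\rm pp}+N_{\rm c}$ for its atomic and continuous parts. An eigenvector of $A_L$ is *interior* if it has mean zero and vanishes at both end sites. The parameter $\alpha$ is *exceptional* if some $A_L$ has an interior eigenvector.

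**Proposition 2.2 (Exceptional parameters).** *The atoms of $N$ are exactly the eigenvalues of interior eigenvectors. At most countably many $\alpha$ are exceptional.*

*Proof.* By (1), an interior eigenvector of $A_L$, placed in either half and extended by zero, is an interior eigenvector of $A_{L+1}$. So interior multiplicities at least double at each step, and interior multiplicity $d$ at level $L$ forces an atom of mass at least $2^{-L}d$.

Conversely, by (2) an atom is an eigenvalue of multiplicity at least four for large $L$. The three linear conditions for being interior then have a nonzero solution.

In particular, at an exceptional $\alpha$ some $A_L$ has a multiple eigenvalue. The discriminant of the characteristic polynomial of $(1-\alpha)C_L+\alpha D_L$ is a polynomial in $\alpha$. It is nonzero at $\alpha=0$, so it has finitely many roots for each $L$. ∎

**Example 2.3 (Compactly supported modes).** If $\lambda_1-\lambda_0=2$, then $(0,1,-1,0)$ is an interior eigenvector of $A_2$ with eigenvalue $\lambda_0+4$. For $L\ge2$, a quarter of an eigenbasis of $A_L$ can then be chosen with two-point supports. For $w_j=0.7^j$ this happens at $\alpha=1/1.21$. The exceptional set therefore cannot be dropped from the flatness theorem.

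## 3 The Arithmetic–Harmonic Mean Recursion

Let $G_L(z)=(A_L-z)^{-1}$, with corner entries $m_L=G_L(0,0)$ and $g_L=G_L(0,M-1)$. Define the rational functions
$$
h_L=1+2m_L,\qquad u_L=h_L+2g_L,\qquad v_L=h_L-2g_L,\qquad F_L=u_Lv_L .
$$
For $L\ge1$, the functions $u_L-1$ and $v_L-1$ are the Cauchy transforms $\int d\mu(x)/(x-z)$ of the spectral measures of $\delta_0+\delta_{M-1}$ and $\delta_0-\delta_{M-1}$, each of mass $2$. Hence $u_L$, $v_L$ and $h_L=(u_L+v_L)/2$ have positive derivative between their real poles. Put
$$
r_L=\frac1{\lambda_L-z},\qquad \epsilon_L=2^{1-L}(r_{L+1}-r_L)=\frac{2^{1-L}(\lambda_L-\lambda_{L+1})}{(\lambda_L-z)(\lambda_{L+1}-z)} . \tag{3}
$$

**Theorem 3.1 (Recursion by means).** *For any weights, $u_0=1+4r_0$, $v_0=1$, and*
$$
u_{L+1}=\frac{u_L+v_L}2+\epsilon_L,\qquad v_{L+1}=\frac{2u_Lv_L}{u_L+v_L},\qquad F_{L+1}=F_L+\epsilon_Lv_{L+1}. \tag{4}
$$

*Proof.* The initial values follow from $m_0=g_0=r_0$. Since $A_L'\mathbf 1=\lambda_L\mathbf 1$, equation (1) gives
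$$
G_{L+1}=(A_L'-z)^{-1}+(r_{L+1}-r_L)P_{L+1}. \tag{5}
$$
Identify even and odd vectors with their left halves. On even vectors $A_L'$ acts as $A_L$, and the last term of (5) contributes $\epsilon_L$ to $u_{L+1}$. So $u_{L+1}=h_L+\epsilon_L$.

On odd vectors $P_{L+1}$ vanishes and $A_L'$ acts as $A_L+2\delta_{M-1}\delta_{M-1}^\top$. The rank-one resolvent formula gives
$$
v_{L+1}=1+2\Bigl(m_L-\frac{2g_L^2}{h_L}\Bigr)=\frac{F_L}{h_L}.
$$
Multiplying the two identities gives the third. ∎

### 3.1 Persistence of poles

For a compact interval $J$ disjoint from $\Lambda$, let $d_L(J)$ be the number of poles of $h_L$ in $J$.

**Lemma 3.2 (Poles).**

1. *Outside $\Lambda$, the functions $u_L$ and $v_L$ have no common pole.*
2. *If $E_0\notin\Lambda$ is a pole of $v_{L+1}$, then for every $k\ge2$ it is a pole of $u_{L+k}$, and $v_{L+k}(E_0)=2^{k-1}\epsilon_L(E_0)$.*
3. *The limit $\nu(J)=\lim2^{-L}d_L(J)$ exists and satisfies $N_{\rm c}(J)\le\nu(J)\le1$. The function $v_{L+1}$ has $2^L(\nu(J)+o(1))$ poles in $J$.*

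*Proof.* Outside $\Lambda$ the poles of $u_{L+1}$ are those of $h_L$. These are the poles of $u_L$ together with those of $v_L$, since the residues have the same sign. Where exactly one of $u_L,v_L$ has a pole, their harmonic mean is finite and equals twice the other. This proves (1) by induction from $v_0=1$.

It also shows that at a pole $E_0$ of $v_{L+1}$ both $u_L$ and $v_L$ are finite, so $h_L(E_0)=0$. Hence $u_{L+1}(E_0)=\epsilon_L(E_0)$, and the same rule gives (2).

The eigenspace of $A_L$ at $E\in J$ is orthogonal to $\mathbf 1$ and splits into even and odd parts. By (1), evaluation at the two end sites has rank one on it if $E$ is a pole of $h_L$, and rank zero otherwise. So $n_L(J)-d_L(J)$ is the total interior multiplicity in $J$. By the proof of Proposition 2.2, the quantity $2^{-L}(n_L(J)-d_L(J))$ is nondecreasing and at most $N_{\rm pp}(J)$. With Lemma 2.1 this gives the limit and its bounds. Finally, $v_{L+1}$ has $d_{L+1}(J)-d_L(J)$ poles in $J$. ∎

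### 3.2 Bands and phases

A *band of level* $i\ge1$ is a maximal open interval on which $u_i$ and $v_i$ are finite and have opposite signs. On a band define $y_i=\sqrt{-F_i}$ and the *phase* $\varphi_i\in(0,\pi/2)$ by
$$
|u_i|=y_i\cot\varphi_i,\qquad |v_i|=y_i\tan\varphi_i .
$$
Differentiating $\tan^2\varphi_i=-v_i/u_i$ shows that $\varphi_i$ is strictly monotone on each band, with
$$
|\varphi_i'|=\frac{\sqrt{|u_iv_i|}}{2(|u_i|+|v_i|)}\Bigl(\frac{u_i'}{|u_i|}+\frac{v_i'}{|v_i|}\Bigr). \tag{6}
$$
Set $f_i=2^{-i}|\varphi_i'|$ on the bands and $f_i=0$ elsewhere. In $J$, the functions $u_i$ and $v_i$ together have $d_i(J)$ poles and at most $d_i(J)+2$ zeros. Therefore
$$
\text{at most }2d_i(J)+3\text{ bands of level }i\text{ meet }J. \tag{7}
$$

**Lemma 3.3 (One step).** *Let $E\notin\Lambda$ lie in a band of level $i$, with $\varphi_i(E)\ne\pi/4$. Put $\xi_i=\epsilon_i/h_i$ and $\zeta_i=\epsilon_i'/h_i'$. Then $|\xi_i|=|\epsilon_i\tan2\varphi_i|/y_i$. If $|\xi_i|,|\zeta_i|\le\frac12$ at $E$, then $E$ lies in a band of level $i+1$, and*
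$$
F_{i+1}=(1+\xi_i)F_i,\qquad |\log(f_{i+1}/f_i)|\le3|\xi_i|+2|\zeta_i| .
$$

*Proof.* We have $|h_i|=y_i|\cot2\varphi_i|$ and $h_iv_{i+1}=F_i$. So the pair $(h_i,v_{i+1})$ has opposite signs, and its phase is $2\varphi_i$ or $\pi-2\varphi_i$. The right side of (6), evaluated on this pair, is thus $2|\varphi_i'|$.

Passing from $h_i$ to $u_{i+1}$ multiplies the value by $1+\xi_i$ and the derivative by $1+\zeta_i$. The logarithm of the right side of (6) is $\frac32$-Lipschitz in $\log|u_i|$ and $1$-Lipschitz in $\log u_i'$. Conclude with $|\log(1+x)|\le2|x|$ for $|x|\le\frac12$. ∎

## 4 The Density of States

Let $\Omega$ be the set of $E\notin\Lambda$ at which $F_i(E)$ converges to a finite negative limit.

**Theorem 4.1 (Absolute continuity).** *Assume (H) and $0<\alpha<1$. Then $N_{\rm c}$ is absolutely continuous and $N_{\rm c}(\mathbb R\setminus\Omega)=0$.*

*Proof.* Put $f=\mathbf 1_\Omega\liminf_i f_i$, and fix a compact interval $I$ disjoint from $\Lambda$. By (7) and Fatou's lemma, $\int_If\le\pi$. We will find $k$, depending only on $I$ and the $\lambda_j$, such that
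$$
\int_Jf\,dE\ge2^{-k-3}\nu(J)\qquad\text{for every compact interval }J\subset I. \tag{8}
$$
Since $\nu(J)\ge N_{\rm c}(J)$, this gives $N_{\rm c}\le2^{k+3}f\,dE$ on $I$. Countably many such $I$ cover $\mathbb R\setminus\Lambda$, and $\Lambda$ is countable, so the theorem follows.

*Step 1: the size of the perturbations.* Let $a_i=\max_I|\epsilon_i|$. By (3), both $a_i$ and $\max_I|\epsilon_i'|$ are $O(2^{-i})$. Moreover
$$
|\epsilon_i|\ge\kappa a_i\ \text{ on }I,\qquad \kappa=\bigl(1+|I|/\operatorname{dist}(I,\Lambda)\bigr)^{-2}.
$$
For $i\ge1$ we have $\|(A_i-E)b_1\|\le\sqrt2\,(4+|\lambda_0-E|)$ and $\langle(A_i-E)b_1,G_i\delta_0\rangle=1$. Hence
$$
h_i'=2\|G_i\delta_0\|^2\ge(4+|\lambda_0-E|)^{-2},
$$
first off the spectrum of $A_i$ and then, by continuity, off the poles of $h_i$. So $\zeta_i=O(2^{-i})$ uniformly on $I$.

The sequence $(3/2)^ia_i$ tends to zero and, by (H), is not eventually zero. Maximizing it over tails gives infinitely many $L$ with
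$$
a_L>0,\qquad a_i\le(2/3)^{i-L}a_L\quad(i\ge L). \tag{9}
$$
Fix $k\ge2$ such that
$$
\frac{20}{\kappa}(4/5)^k\le\frac1{10},\qquad 36\,(5/6)^k\le\frac14 .
$$
Given $J$ with $\nu=\nu(J)>0$, take $L$ large and satisfying (9). Put $\ell=L+k$ and $Y=2^{k-1}\kappa a_L$.

*Step 2: the poles create bands with large $y_\ell$.* The function $\epsilon_L$ has constant sign on $I$. Suppose it is positive; the other case is the mirror image. Let $E_0<E_0'$ be consecutive poles of $v_{L+1}$ in $J$. By Lemma 3.2 both are poles of $u_\ell$, and $v_\ell(E_0)\ge Y$.

To the right of $E_0$, the function $u_\ell$ increases from $-\infty$ and $v_\ell$ increases from $v_\ell(E_0)$. So a band of level $\ell$ starts at $E_0$. It ends at the first zero of $u_\ell$ or pole of $v_\ell$, which comes before $E_0'$. Across this band $\varphi_\ell$ runs from $0$ to $\pi/2$. On the part where $\varphi_\ell\le\pi/4$ we have $y_\ell\ge v_\ell\ge Y$.

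Let $\mathcal S_\ell$ be the set of points of $J$ that lie in a band of level $\ell$ and have $y_\ell\ge Y$. Counting the poles by Lemma 3.2(3), for large $L$ we get
$$
\int_{\mathcal S_\ell}f_\ell\,dE\ge\frac\pi4\,2^{-\ell}\,2^L(\nu+o(1))\ge2^{-k-1}\nu . \tag{10}
$$

*Step 3: a fixed share of this mass survives all later levels.* For $i\ge\ell$ define
$$
T_i=2^k(6/5)^{i-L},\qquad \mathcal S_{i+1}=\{E\in\mathcal S_i:|\tan2\varphi_i|\le T_i\}.
$$
We claim that each point of $\mathcal S_i$ lies in a band of level $i$, with
$$
y_i\ge Y/2,\qquad \tfrac12\le f_i/f_\ell\le2 . \tag{11}
$$
If (11) holds at level $i$, then on $\mathcal S_{i+1}$ condition (9) gives
$$
|\xi_i|\le\frac{2a_iT_i}{Y}\le\frac4\kappa(4/5)^{i-L}.
$$
These bounds sum over $i\ge\ell$ to at most $1/10$. So do the bounds on $|\zeta_i|$ when $L$ is large. Lemma 3.3 then gives $F_{i+1}/F_\ell\ge9/10$ and $|\log(f_{i+1}/f_\ell)|\le1/2$, which proves (11) by induction. It also shows that $\mathcal S=\bigcap_i\mathcal S_i$ is contained in $\Omega$.

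In each band, the condition $|\tan2\varphi_i|>T_i$ removes a phase interval of length at most $1/T_i$. By (7) and (11), for large $L$ and all $i\ge\ell$,
$$
\int_{\mathcal S_i\setminus\mathcal S_{i+1}}f_\ell\,dE\le\frac{2\cdot2^{-i}(2d_i(J)+3)}{T_i}\le\frac{6\nu}{T_i}.
$$
The total loss is at most $36(5/6)^k2^{-k}\nu\le2^{-k-2}\nu$. Together with (10), this gives $\int_{\mathcal S}f_\ell\ge2^{-k-2}\nu$. Since $f\ge f_\ell/2$ on $\mathcal S$, we obtain (8). ∎

Step 2 found a band on one side of each pole. On the other side there is a gap that never closes.

**Theorem 4.2 (Dense gaps).** *Under the same assumptions, the support of $N_{\rm c}$ is nowhere dense.*

*Proof.* Otherwise the support contains a compact interval $I$ of positive length disjoint from $\Lambda$, and $\nu(I)>0$. Choose a large $L$ satisfying (9) and a pole $E_0$ of $v_{L+1}$ interior to $I$. By symmetry suppose $\epsilon_L>0$. Choose $k\ge2$ with $2^{k-1}\epsilon_L(E_0)>\sum_{i\ge L}a_i$.

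By Lemma 3.2(2), both $u_{L+k}$ and $v_{L+k}$ are finite and exceed this sum on a short compact interval $J\subset I$ just to the left of $E_0$. Both means of two positive numbers are at least their minimum, so
$$
\min(u_{i+1},v_{i+1})\ge\min(u_i,v_i)-a_i .
$$
Thus $u_i$ and $v_i$ stay positive and finite on $J$ for all $i\ge L+k$. Hence $d_i(J)=0$ and $N_{\rm c}(J)=0$, a contradiction. ∎

## 5 Flatness of the Modes

### 5.1 A nearly conserved amplitude

**Proposition 5.1 (Flatness criterion).** *Let $1\le i_0\le n\le L$ and $E\notin\Lambda\cup\operatorname{spec}A_n$. Suppose that $F_i(E)<0$ for $i_0\le i\le n$, and that*
$$
\sum_{i=i_0}^{n-1}e_i\le\frac13,\qquad e_i=\frac{|\epsilon_i|+|y_{i+1}-y_i|}{y_{i+1}} .
$$
*Then every unit eigenvector $\psi$ of $A_L$ with eigenvalue $E$ satisfies $\|\psi\|_\infty\le K_02^{-n/2}$. The constant $K_0$ depends only on $i_0$ and on upper bounds for $\|G_{i_0}(E)\|$ and $1/y_{i_0}(E)$.*

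*Proof.* Even extension shows that $\operatorname{spec}A_i\setminus\Lambda\subset\operatorname{spec}A_{i+1}$. So $G_i(E)$ exists for all $i\le n$. Set $\psi(-1)=\psi(0)$, $\psi(M)=\psi(M-1)$ and $\beta(x)=\psi(x-1)-\psi(x)$.

Let $Q=[p,q)$ be a dyadic block of level $i\in[i_0,n]$, and put $s_Q=\beta(p)\delta_p-\beta(q)\delta_{q-1}$. The averages over larger blocks are constant on $Q$. The eigenvalue equation therefore says that $(A_i-E)\psi|_Q-s_Q$ is constant. Hence, with $\overline\psi_Q$ the mean of $\psi$ on $Q$,
$$
\psi|_Q=G_is_Q+\gamma_Q\mathbf 1,\qquad \gamma_Q=\overline\psi_Q-2^{-i}r_i\bigl(\beta(p)-\beta(q)\bigr). \tag{12}
$$
For $x\in\{p,q\}$ put $\tau_Q(x)=\psi(x-1)+\psi(x)-2\gamma_Q$. Evaluating (12) at the end sites gives
$$
\tau_Q(p)=h_i\beta(p)-2g_i\beta(q),\qquad \tau_Q(q)=2g_i\beta(p)-h_i\beta(q).
$$
Since $h_i^2-4g_i^2=-y_i^2$, the vector $(\tau_Q(x),y_i\beta(x))$ has the same length at $x=p$ and at $x=q$. Call this length $\mathcal E_Q$.

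Now let $Q$ be either half of a block $Q'=[p',q')$ of level $i+1\le n$, with midpoint $c$. By (5), on $Q'$,
$$
\psi=\chi+\Bigl(\gamma_{Q'}+\frac{\epsilon_i}4\bigl(\beta(p')-\beta(q')\bigr)\Bigr)\mathbf 1,\qquad \chi=(A_i'-E)^{-1}s_{Q'} .
$$
The vectors $\chi$ and $\psi$ have the same difference across $c$. So $(A_i\oplus A_i-E)\chi=s_{Q'}-\beta(c)b_c$, which says that $\chi|_Q=G_is_Q$. Comparing with (12),
$$
|\gamma_Q-\gamma_{Q'}|=\frac{|\epsilon_i|}4|\beta(p')-\beta(q')|\le\frac{|\epsilon_i|}{2y_{i+1}}\,\mathcal E_{Q'} .
$$
Evaluating both amplitudes at the endpoint shared by $Q$ and $Q'$ gives $|\mathcal E_Q-\mathcal E_{Q'}|\le e_i\mathcal E_{Q'}$. Thus $Z_Q=\mathcal E_Q+|\gamma_Q|$ satisfies
$$
|Z_Q-Z_{Q'}|\le\tfrac32e_iZ_{Q'} .
$$
It follows that, inside one block of level $n$, the values of $Z_Q$ on all $2^{n-i_0}$ blocks of level $i_0$ agree within a factor $4$.

At level $i_0$ we have $\|s_Q\|\le2\mathcal E_Q/y_{i_0}$, $|r_{i_0}|\le\|G_{i_0}\|$ and $y_{i_0}\le1+2\|G_{i_0}\|$. So (12) gives
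$$
\max_Q|\psi|\le K_1Z_Q,\qquad Z_Q\le K_1\max_{[p-1,q]}|\psi|,
$$
with $K_1$ depending only on the stated quantities. The second inequality gives $\sum_QZ_Q^2\le3K_1^2$. Hence each $Z_Q^2\le48K_1^22^{i_0-n}$, and the first inequality finishes the proof. ∎

### 5.2 The finite transforms

**Theorem 5.2 (Almost all modes are flat).** *Assume (H), and let $0<\alpha<1$ and $\eta>0$. There are a constant $K$ and a finite set $\mathcal Z$ of atoms of $N$ with the following property. For every $L$, in every orthonormal eigenbasis of $A_L$, all but at most $\eta M$ vectors either have eigenvalue in $\mathcal Z$ or satisfy*
$$
\|\psi\|_\infty\le KM^{-1/2}.
$$
*If $\alpha$ is not exceptional, then $\mathcal Z$ is empty.*

*Proof.* We prove the statement with $8\eta$ in place of $\eta$. Boole's identity [13] says that, for a finitely supported positive measure $\mu$, the real set where its Cauchy transform exceeds $T$ in modulus has length $2\mu(\mathbb R)/T$. Thus
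$$
U_i=\{E:|v_{i+1}(E)-1|>2^{i/2}\},
$$
with the poles included, has length $4\cdot2^{-i/2}$. Each component of $U_i$ contains a pole of $v_{i+1}$, so there are at most $2^i$ components.

By Theorem 4.1, choose a finite union $X$ of compact intervals disjoint from $\Lambda$, and $\sigma\in(0,1)$, such that
$$
N_{\rm c}(\mathbb R\setminus X)<\eta,\qquad N_{\rm c}\{E\in\Omega:\lim F_i\ge-2\sigma^2\}<\eta .
$$
By Theorem 4.1 again, and by (3), we can fix $i_0\ge1$ so large that
$$
N_{\rm c}\{F_{i_0}\ge-\sigma^2\}<2\eta,\qquad N_{\rm c}\Bigl(\bigcup_{i\ge i_0}U_i\Bigr)<\eta,\qquad \sum_{i\ge i_0}(1+2^{i/2})\max_X|\epsilon_i|\le\frac{\sigma^2}{20}.
$$
Choose a finite union $X'$ of compact intervals in $X\cap\{F_{i_0}<-\sigma^2\}$, disjoint from $\operatorname{spec}A_{i_0}$, with $N_{\rm c}(\mathbb R\setminus X')<4\eta$. Choose $\mathcal Z$ with $N_{\rm pp}(\mathbb R\setminus\mathcal Z)<\eta$. Fix $k\ge0$ with $2^{2-k}\le\eta$. For $n=L-k\ge i_0$ put
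$$
B=(\mathbb R\setminus X')\cup\operatorname{spec}A_n\cup\bigcup_{i_0\le i<n}U_i .
$$

Let $E\notin B$. By (4), $\sum_{i_0\le i<n}|F_{i+1}-F_i|\le\sigma^2/20$. So for $i_0\le i\le n$ we have $F_i<0$ and $y_i\ge\sigma/2$. Then $|y_{i+1}-y_i|\le|F_{i+1}-F_i|/\sigma$ for $i<n$, and $\sum e_i\le1/5$. Proposition 5.1 applies with a constant that is uniform on $X'$. It gives $\|\psi\|_\infty\le K_02^{k/2}M^{-1/2}$ for every unit eigenvector with eigenvalue $E$.

The set $B\setminus\mathcal Z$ has $N$-measure less than $6\eta$. It is a disjoint union of at most $c_0+2^{n+1}$ intervals and points, with $c_0$ independent of $L$. By (2) it contains at most
$$
6\eta M+2c_0+2^{n+2}\le8\eta M
$$
eigenvalues of $A_L$ once $L$ is large. Enlarging $K$ covers the remaining values of $L$. ∎

### 5.3 The operator on the line

A 2-adic integer $\omega$ determines a dyadic grid on $\mathbb Z$, whose blocks of level $j$ start at the integers congruent to $\omega$ modulo $2^j$. Haar measure on $\omega$ makes the grid stationary under translation. With $P_j$ averaging over these blocks, set
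$$
A_\omega=\sum_{x\in\mathbb Z}b_xb_x^\top+\sum_{j\ge0}\lambda_j(P_j-P_{j+1})\quad\text{on }\ell^2(\mathbb Z).
$$
The first term is bounded, and the second is diagonal in the orthonormal basis of Haar wavelets. So $A_\omega$ is self-adjoint, and the finite combinations of wavelets form a core.

**Theorem 5.3 (Spectral type).** *Assume (H) and $0<\alpha<1$. For almost every $\omega$, the operator $A_\omega$ has no singular continuous spectrum. If $\alpha$ is not exceptional, then for almost every $\omega$ its spectrum is purely absolutely continuous and nowhere dense.*

*Proof.* Place $A_L$ on the block of level $L$ containing the origin, and extend it by zero. Almost surely these blocks exhaust $\mathbb Z$, and the operators then agree with $A_\omega$ on each wavelet for large $L$. Convergence on a common core implies strong resolvent convergence [15, Theorem VIII.25]. So the spectral measures $\mu_{\omega,L}$ of $\delta_0$ converge weakly to its spectral measure $\mu_\omega$ for $A_\omega$.

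Fix $\eta$, and fix an eigenbasis of each $A_L$. Theorem 5.2 gives
$$
\mu_{\omega,L}\le K^22^{-L}n_L+\sum_{E\in\mathcal Z}\delta_E+\mu'_{\omega,L},
$$
where $\mu'_{\omega,L}$ comes from the at most $\eta M$ remaining vectors. The origin is uniformly distributed in its block, so the expected mass of $\mu'_{\omega,L}$ is at most $\eta$.

Passing to subsequential vague limits, the part of $\mu_\omega$ that is singular with respect to $N$ has mass at most $\liminf_L\mu'_{\omega,L}(\mathbb R)$. By Fatou's lemma this bound has expectation at most $\eta$. Since $\eta$ is arbitrary, $\mu_\omega\ll N$ almost surely. By stationarity the same holds for every $\delta_x$. Now apply Proposition 2.2 and Theorems 4.1 and 4.2. ∎

## 6 Application: The Hierarchical Potential

The same two means govern a Schrödinger operator in which the hierarchy sits on the diagonal. In this section we reuse the letters of Section 3 for the corresponding quantities.

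Let $(V_j)_{j\ge0}$ be real, put $\epsilon_j=V_{j+1}-V_j$, and assume $\sum|\epsilon_j|<\infty$. Set $V(n)=V_j$ when $n$ is an odd multiple of $2^j$, and $V(0)=V_\infty=\lim V_j$. This choice at the origin makes $V$ limit-periodic. Define
$$
(H\psi)(n)=\psi(n+1)+\psi(n-1)+V(n)\psi(n)\quad\text{on }\ell^2(\mathbb Z).
$$
Let $H^+$ and $H_j$ be its Dirichlet restrictions to $[1,\infty)$ and $[1,2^j-1]$, and let $E_+=\max\operatorname{spec}H$. Since $V(2^j+\cdot)\to V$ pointwise, the variational principle shows that $\max\operatorname{spec}H_j$ converges to $E_+$. By interlacing it increases strictly.

### 6.1 Absolute continuity at every coupling

Let $m_j$ and $g_j$ be the $(1,1)$ and $(1,2^j-1)$ entries of $(H_j-z)^{-1}$, with $m_0=0$ and $g_0=-1$. Put
$$
h_j=V_j-z-2m_j,\qquad u_j=h_j+2g_j,\qquad v_j=h_j-2g_j,\qquad F_j=u_jv_j .
$$
The matrix $H_{j+1}$ consists of two copies of the reflection-symmetric matrix $H_j$, joined through the site $2^j$. The Schur complement at that site is $h_j$, and block inversion gives
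$$
g_{j+1}=g_j^2/h_j,\qquad m_{j+1}=m_j+g_{j+1}. \tag{13}
$$
Equivalently, $u_{j+1}-\epsilon_j$ and $v_{j+1}-\epsilon_j$ are the arithmetic and harmonic means of $u_j$ and $v_j$. Their product is $F_j$, so $F_{j+1}=F_j+2\epsilon_jh_{j+1}-\epsilon_j^2$. Summing,
$$
F_j=(V_j-z)^2-4-4W_j,\qquad W_j=\sum_{i<j}\epsilon_im_{i+1}. \tag{14}
$$

We use two classical facts, for a bounded open interval $I$.

**(a)** (Kolmogorov; see [13, 14].) If $\Phi$ is the Cauchy transform of a finite signed measure, or an analytic self-map of the upper half-plane, then $\sup_{0<y<1}\int_I|\Phi(x+iy)|^p\,dx<\infty$ for $0<p<1$.

**(b)** ([14].) If the Cauchy transform of a finite positive measure satisfies this bound for some $p>1$, then the measure is absolutely continuous on $I$.

**Theorem 6.1 (Bounded variation across scales).** *Assume $\sum|V_{j+1}-V_j|<\infty$.*

1. *The spectrum of $H^+$ is purely absolutely continuous.*
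2. *If $(V_j)$ is also nondecreasing, then the spectrum of $H$ is purely absolutely continuous except for a possible eigenvalue at $E_+$.*

*Proof.* For $\operatorname{Im}z>0$ we have $m_j\to m=\langle\delta_1,(H^+-z)^{-1}\delta_1\rangle$. Hence $g_j\to0$ by (13). With $h=V_\infty-z-2m$, equation (14) becomes
$$
h^2=(V_\infty-z)^2-4-4W,\qquad W=\sum_{i\ge0}\epsilon_im_{i+1}.
$$
Here $W$ is the Cauchy transform of a signed measure of total variation at most $\sum|\epsilon_i|$. On bounded sets of $z$ we get $|m|^{3/2}\le c\,(1+|W|^{3/4})$. By (a) and (b), the spectral measure of the cyclic vector $\delta_1$ is absolutely continuous. This proves (1).

The operator $H$ commutes with reflection. Its odd part is equivalent to $H^+$. Its even part has cyclic vector $\delta_0$, whose spectral measure has Cauchy transform $1/h$.

For $j\ge1$ the top eigenvector of $H_j$ is positive and even. So $v_j(E)\to+\infty$ as $E$ decreases to $\max\operatorname{spec}H_j$, while $v_j(E)=-E+O(1)$ for large $E$, uniformly in $j$. Hence $F_j$ has a zero $E_j>\max\operatorname{spec}H_j$, and the sequence $(E_j)$ is bounded.

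When all $\epsilon_i\ge0$, the function $W_j$ is the Cauchy transform of a positive measure $\mu_j$ supported to the left of $E_j$. Subtracting $F_j(E_j)=0$ from (14),
$$
\frac{F_j(z)}{z-E_j}=z+E_j-2V_j+4\int\frac{d\mu_j(x)}{(E_j-x)(x-z)} .
$$
The imaginary part of the right side is at least $\operatorname{Im}z$. Along a subsequence $E_j\to E_*\ge E_+$, and we obtain $h^2=(z-E_*)\Psi$, where $\Psi$ maps the upper half-plane into itself. So does $-1/\Psi$, and
$$
|1/h|^{3/2}=|z-E_*|^{-3/4}\,|1/\Psi|^{3/4}.
$$
By (a) and (b), the spectral measure of $\delta_0$ is absolutely continuous away from $E_*$. Since $E_*\ge E_+$, this proves (2). ∎

### 6.2 The threshold for the edge eigenvalue

**Theorem 6.2 (The Kunz–Livi–Sütő operator).** *Let $V_j=t(1-R^j)/(1-R)$, with $t>0$, $0<R<1$ and $V(0)=t/(1-R)$. Then $E_+$ is an eigenvalue of $H$ if and only if*
$$
t>\frac{(1-2R)(1+R)}R . \tag{15}
$$
*The rest of the spectrum is purely absolutely continuous.*

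*Proof.* The last statement is Theorem 6.1. Write $E_+(t)$ for the top of the spectrum at coupling $t$. It is convex and continuous in $t$, with $E_+(0)=2$. Testing on long constant vectors, and using the norm bound, gives
$$
2+ct\le E_+(t)\le2+\frac t{1-R} \tag{16}
$$
for some $c>0$. In particular $E_+$ is strictly increasing.

*The graph of $E_+$ is invariant under renormalization.* At a real energy $E$ put $x_j=h_j/g_j$ and $t_j=-\epsilon_j/g_j$. Since $\epsilon_j=tR^j$, equation (13) gives $(x_0,t_0)=(E,t)$ and
$$
(x_{j+1},t_{j+1})=\Theta(x_j,t_j),\qquad \Theta(x,t)=(x^2-2-tx,\ Rtx).
$$
Now $E\ge E_+(t)$ holds exactly when every $H_j-E$ is negative definite. By successive Schur complements, this holds exactly when every $h_j<0$, that is, when every $x_j>0$. So for $x,t>0$, the point $(x,t)$ lies in the region $\{x\ge E_+(t)\}$ if and only if $\Theta(x,t)$ does.

If $\Theta$ sent a point of the graph strictly above the graph, by continuity it would also send there a point just below the graph. That is impossible. Hence, at $E=E_+(t)$,
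$$
x_j=E_+(t_j),\qquad t_{j+1}=RE_+(t_j)\,t_j . \tag{17}
$$

*Condition (15) is equivalent to $RE_+(t)>1$.* For $R\ge1/2$ both conditions hold for all $t>0$. For $R<1/2$ there is a unique $t_c>0$ with $E_+(t_c)=1/R$. By (17), the point $(1/R,t_c)$ is fixed by $\Theta$. Its first coordinate gives $t_c=1/R-1-2R$, which is the right side of (15).

From now on $E=E_+(t)$. Eliminating the sites strictly between $0$, $2^j$ and $2^{j+1}$ shows that every solution of the eigenvalue equation on $(0,2^{j+1})$ satisfies
$$
x_j\psi(2^j)=\psi(0)+\psi(2^{j+1}). \tag{18}
$$

*Suppose $RE_+(t)\le1$.* By (17), $t_j$ is nonincreasing and $x_j\le1/R$. An eigenvector at the top of the spectrum can be replaced by its modulus, and is then strictly positive. Equation (18) would give $\psi(2^j)\ge R\psi(0)$ for all $j$, which is impossible in $\ell^2$.

*Suppose $RE_+(t)>1$.* Then $t_j$ grows at least geometrically, and (16) gives $\sum1/x_j<\infty$. Let $\psi_j$ be the even function with $\psi_j(0)=1$ that vanishes for $|n|\ge2^j$ and solves the equation for $0<|n|<2^j$. We have $V(2^j+n)=V(n)$ on the latter range, so (18) gives
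$$
\psi_{j+1}(n)=\psi_j(n)+x_j^{-1}\bigl(\psi_j(n-2^j)+\psi_j(n+2^j)\bigr).
$$
Thus $\|\psi_{j+1}-\psi_j\|_1\le2\|\psi_j\|_1/x_j$, and $\psi_j$ converges in $\ell^1$. The limit $\psi$ has $\psi(0)=1$ and solves the equation away from the origin. At the origin, $\psi_j(\pm1)=-m_j$, so
$$
((H-E)\psi_j)(0)=h_j+V_\infty-V_j .
$$
By (16), $|h_j|=\epsilon_jx_j/t_j\to0$. Therefore $H\psi=E_+\psi$. ∎

## 7 Discussion

Under (H), mixing the cosine and Haar generators does not produce a gradual passage from spread-out modes to localized ones as $M\to\infty$. At every nonexceptional $\alpha<1$, almost all modes place at most $K^2|S|/M$ of their energy on any set $S$ of sites. The hierarchy shows instead in the eigenvalues, through a dense set of gaps, and in the compactly supported modes at exceptional parameters.

Several questions remain. The constant $K$ in Theorem 5.2 depends on $\eta$, $\alpha$ and the weights, and the proof gives no explicit bound for it. The theorem says nothing about the remaining $\eta M$ modes, and Theorem 5.3 concerns almost every grid. Theorem 6.2 shows, in the related diagonal model, that one localized state can coexist with otherwise absolutely continuous spectrum. We do not know whether the bounded variation assumed in Theorem 6.1 is necessary for absolutely continuous spectrum.
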